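\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\up}{\mathbin{\upharpoonright}}
\newcommand{\N}{\mathbb{N}}

\begin{document}
\title{Oracle Use and a Sharp Threshold for Reverse Data Processing Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{data processing inequality} limits how much the information shared by two objects can grow when one of them is transformed. Case proved that $mdim(Z:Y)\leq mdim(X:Y)$ whenever $X$ computes $Z$ with use $n+g(n)+O(1)$, where $g$ is computable, nondecreasing, and $o(n)$. To reverse the inequality, he restricted the \emph{yield} of the reduction. We show, for binary sequences, that what the use alone implies depends on the series $\sum_n2^{-g(n)}$.

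If the series converges, then for \emph{every} $Z$ and $Y$ the values of $mdim(X:Y)$ over all such oracles $X$ fill exactly the interval from $mdim(Z:Y)$ to
\[
\liminf_{n\to\infty}\frac{\min\{K(Y\up n),\ I(Z\up n:Y\up n)+n-K(Z\up n)\}}{n}.
\]
Case's inequality then cannot be improved for any pair $Z,Y$, and it reverses for all $X$ and $Y$ only when $dim(Z)=1$. If the series diverges, there are sequences $Z$ of every dimension, including $0$, for which it reverses for all $X$ and $Y$, with no hypothesis on the yield.

We also find, for rational $\gamma\in(0,1]$, the exact series condition on $g$ under which every sequence has such an oracle of initial segment complexity $\Omega(n^\gamma)$. In particular, when $\sum_n2^{-g(n)}$ diverges, all such oracles for a weakly 2-generic sequence have dimension $0$. Barmpalias, Lewis-Pye, and Teutsch had shown that they are not random.
\end{abstract}

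\section{Introduction}
The \emph{lower} and \emph{upper mutual dimensions} of Case and Lutz \cite{CL15,CL18} measure the density of the algorithmic information that two sequences share. For binary sequences $S$ and $T$, they are
\[
mdim(S:T)=\liminf_{n\to\infty}\frac{I(S\up n:T\up n)}{n}
\]
and
\[
Mdim(S:T)=\limsup_{n\to\infty}\frac{I(S\up n:T\up n)}{n}.
\]

Call a computable, nondecreasing function $g:\N\to\N$ a \emph{redundancy bound}, and write $Z\leq_gX$ if $X$ computes $Z$ with use at most $n+g(n)+O(1)$. The relation $\leq_0$ is computable Lipschitz reducibility (cl-reducibility). Case's Bounded Use Processing Lemma \cite{Case} implies that, if $g(n)=o(n)$ and $Z\leq_gX$, then
\begin{equation}\label{dpi}
mdim(Z:Y)\leq mdim(X:Y)\quad\text{and}\quad Mdim(Z:Y)\leq Mdim(X:Y)
\end{equation}
for every $Y$. For use $\lceil\alpha(n+c)\rceil$, the right-hand sides are multiplied by $\alpha$. Case remarks that bounding the use does not lead to inequalities in the opposite direction, and he obtains those from uniquely yielding functionals with bounded yield.

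A reduction may ignore its oracle, so (\ref{dpi}) certainly cannot be reversed for all $Z$. We ask how far it can be improved or reversed for a \emph{given} $Z$. That is, if $Z$ and $Y$ are fixed and we know only that $Z\leq_gX$, which values can $mdim(X:Y)$ take?

The closest earlier work concerns the randomness of the oracle. Barmpalias and Lewis-Pye \cite{BL18} showed that, if $\sum_n2^{-g(n)}<\infty$, then every $Z$ has a Martin-L\"of random $X$ with $Z\leq_gX$. Barmpalias, Lewis-Pye, and Teutsch \cite{BLT16} showed that, if the series diverges, then no weakly 2-generic $Z$ has such an oracle. More is known for bounded $g$. Some sequences are cl-reducible to no complex sequence \cite[Theorem 9.13.2]{DH10}, and Lewis and Barmpalias \cite{LB07} found nonrandom sequences $Z$ that compute every $X$ with $Z\leq_0X$. None of these results prescribes what the oracle shares with a third sequence.

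In section 3, we compute the range of $mdim(X:Y)$. The string $X\up n$ has about $n-K(Z\up n)$ bits to spare after describing $Z\up n$, so we define
\[
cap(Z:Y)=\liminf_{n\to\infty}\frac{\min\{K(Y\up n),\ I(Z\up n:Y\up n)+n-K(Z\up n)\}}{n}.
\]
We prove that, if $g(n)=o(n)$ and either $\sum_n2^{-g(n)}<\infty$ or $Dim(Z)<1$, then, for every $Y$,
\begin{equation}\label{range}
\{mdim(X:Y)\mid Z\leq_gX\}=[\,mdim(Z:Y),\ cap(Z:Y)\,].
\end{equation}
The corresponding formula holds for $Mdim$. Under these hypotheses, (\ref{dpi}) is optimal for each individual pair $Z,Y$, and $mdim(X:Y)\leq cap(Z:Y)$ is the optimal reverse inequality. We deduce the exact range for all $Z$ and $Y$ under use $\lceil\alpha(n+c)\rceil$, for every computable $\alpha>1$.

In section 4, we show that the convergence condition is necessary. If $\sum_n2^{-g(n)}=\infty$, then for every $s\in[0,1]$ we construct a sequence $Z$ of dimension $s$ such that
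\[
|I(X\up n:Y\up n)-I(Z\up n:Y\up n)|\leq g(n)+O(1)
\]
for all $Y$ and all $X$ with $Z\leq_gX$. When $g(n)=o(n)$, both inequalities in (\ref{dpi}) become equalities. For example, there are $Z$ and $Y$ such that the range of $mdim(X:Y)$ is $\{0\}$ under use $n+\log n+O(1)$ and is $[0,1]$ under use $n+\log n+2\log\log n+O(1)$. We do not determine the range for every individual $Z$ in the remaining case, where the series diverges and $dim(Z)<Dim(Z)=1$.

In section 5, we measure what oracles can hold below this threshold. For rational $0<\gamma<1$, we prove that every $Z$ has an oracle $X$ with $Z\leq_gX$ and $K(X\up n)=\Omega(n^\gamma)$ if and only if
\[
\sum_{n\geq1}\frac{2^{-g(n)}}{n^{1-\gamma}\log(n+1)}<\infty.
\]
For $\gamma=1$, the same holds with the logarithm deleted. The lower bounds apply to all weakly 2-generic $Z$. Thus the case $\gamma=1$ strengthens the conclusion of \cite[Theorem 1.1]{BLT16} from ``not random'' to ``of dimension $0$.''

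\section{Preliminaries}
All strings and sequences are binary, logarithms have base $2$, and $\lambda$ is the empty string. We write $S\up n$ for the prefix of $S$ of length $n$, and $\sqsubseteq$ for the prefix relation. As in \cite{Case}, $\Phi^X=Z$ means that $\Phi^X(n)=Z\up n$ for all $n$, and $\phi^X_{use}(n)$ is the length of the shortest prefix of $X$ that contains all positions queried in this computation. A computation with a finite oracle diverges if it queries a position outside that oracle.

\begin{definition}
Let $g$ be a redundancy bound. We write $Z\leq_gX$ if there are a Turing functional $\Phi$ and a constant $c\in\N$ such that $\Phi^X=Z$ and $\phi^X_{use}(n)\leq n+g(n)+c$ for all $n$.
\end{definition}

We use prefix-free complexity $K$ and mutual information $I(x:y)=K(y)-K(y\,|\,x)$. The dimensions $dim(S)$ and $Dim(S)$ are the lower and upper limits of $K(S\up n)/n$. We use the Kraft--Chaitin theorem, the coding theorem, and the following standard facts \cite{DH10,LV08}. For each $y$ and $q$, at most $2^q$ strings $x$ satisfy $K(x\,|\,y)\leq q$. For all strings $x,y,z$,
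\begin{align}
K(y\,|\,x)&\leq K(y\,|\,z)+K(z\,|\,x)+O(1),\label{tri}\\
K(x,y)&=K(x)+K(y\,|\,x)+O(\log(K(x)+2)).\label{chain}
\end{align}
In particular, $-O(1)\leq I(x:y)\leq K(x)+O(1)$. If $Z=z_0z_1\cdots$ with $|z_i|=2i+1$, then repeated use of (\ref{chain}) gives
\begin{equation}\label{blocks}
K(Z\up j^2)=\sum_{i<j}K(z_i\,|\,Z\up i^2)+O(j\log j).
\end{equation}
Coding with blocks of linearly growing length goes back to G\'acs \cite{Gacs86}, and its combination with (\ref{blocks}) to Doty \cite{Doty08}.

Finally, $V(H,r)=\sum_{0\leq i\leq r}\binom Hi$ denotes the number of strings of length $H$ with at most $r$ ones.

\section{Turing Functionals with Bounded Use and the Range of Mutual Dimension}
This section proves (\ref{range}). We begin with the outer bounds and then develop the coding that attains every value between them.

\begin{definition}
For sequences $Z,Y$ and $\theta\in[0,1]$, let
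\[
J^\theta_n(Z:Y)=\min\{K(Y\up n),\ I(Z\up n:Y\up n)+\theta(n-K(Z\up n))\}.
\]
The lower and upper limits of $J^1_n(Z:Y)/n$ are denoted by $cap(Z:Y)$ and $Cap(Z:Y)$.
\end{definition}

Note that $J^0_n(Z:Y)=I(Z\up n:Y\up n)$, so the left inequality below gives (\ref{dpi}).

\begin{lemma}\label{outer}
Let $g(n)=o(n)$ be a redundancy bound. If $Z\leq_gX$, then, for every $Y$,
\[
J^0_n(Z:Y)-o(n)\leq I(X\up n:Y\up n)\leq J^1_n(Z:Y)+o(n).
\]
\end{lemma}

\begin{proof}
Let $x,y,z$ be the $n$-bit prefixes of $X,Y,Z$. We have $K(z\,|\,x)\leq g(n)+O(1)$, so (\ref{tri}) gives the left inequality. By (\ref{chain}),
\[
K(z)+K(y\,|\,z)\leq K(x,y)+o(n)\leq n+K(y\,|\,x)+o(n).
\]
Hence $I(x:y)\leq I(z:y)+n-K(z)+o(n)$. Also $I(x:y)\leq K(y)$.
\end{proof}

A shortest description of a block may have to be read in full before it reveals the first bit of the block. The next lemma provides descriptions that can be decoded with a small delay $d$. Greedy allocation of this kind underlies \cite{BL18,BL19} and Levin's proof of the Ku\v{c}era--G\'acs theorem (see \cite{BS23}). What we need here is a bound on its capacity by the size of a Hamming ball, which will match our lower bounds.

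\begin{lemma}\label{pack}
There is an algorithm that, given $H,d\in\N$ and a list of at most $V(H,2^d)$ items with labels in $\{0,1\}^H$, assigns distinct codewords of length $d+H$ to the items as they arrive, with the following property. For $0\leq i\leq H$, if two codewords agree on their first $d+i$ bits, then the corresponding labels agree on their first $i$ bits.
\end{lemma}

\begin{proof}
Take an infinite list of complete binary trees of height $H$. We mark some nodes of depth $i$ with strings of length $i$. To \emph{create} a node marked $\lambda$, mark the first unmarked root. To create a node marked $\tau b$, where $b$ is a bit, mark an unmarked child of a node marked $\tau$; if there is no such child, first create a new node marked $\tau$.

When an item with label $\sigma$ arrives, create a leaf marked $\sigma$. The item's codeword is the $d$-bit index of the tree followed by the path to this leaf. The ancestor of the leaf at depth $i$ is marked $\sigma\up i$. It therefore suffices to show that at most $2^d$ trees are used.

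After any number of items, let $A(\tau)$ count the nodes marked $\tau$, and let $N(\tau)$ count the items whose labels extend $\tau$. For $|\tau|<H$, a node marked $\tau$ is created only when all earlier ones have two marked children, so
\[
A(\tau)=\Big\lceil\frac{A(\tau0)+A(\tau1)}2\Big\rceil.
\]
For integers $k$, put
\[
f_r(k)=\sum_{i=0}^r\binom ri\max\{k-i,0\}.
\]
Each $f_r$ is convex and nondecreasing, and $f_r(k)=f_{r-1}(k)+f_{r-1}(k-1)$.

We claim that $N(\tau)\geq f_r(A(\tau))$, where $r=H-|\tau|$. Equality holds for $r=0$. If $r>0$ and $A(\tau)=k$, then $A(\tau0)+A(\tau1)\geq2k-1$. By induction, convexity, and monotonicity,
\[
N(\tau)\geq f_{r-1}(A(\tau0))+f_{r-1}(A(\tau1))\geq f_{r-1}(k)+f_{r-1}(k-1)=f_r(k).
\]
This proves the claim. Since $f_H(2^d+1)>V(H,2^d)\geq N(\lambda)$, we obtain $A(\lambda)\leq2^d$.
\end{proof}

We now store extra strings $w_j$ alongside the compressible blocks of $Z$. Incompressible blocks cannot afford even one flag bit each, so the decoder must learn which blocks are coded by other means.

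\begin{lemma}[Block Coding Lemma]\label{code}
Let $g$ be a redundancy bound. Let $0=n_0<n_1<\cdots$ and $(H_j),(d_j),(q_j)$ be computable sequences of natural numbers, put $b_j=n_{j+1}-n_j$, and assume that
\begin{enumerate}[(i)]
\item $\sum_j2^{d_j-g(n_j)}<\infty$;
\item $H_j\leq b_j$ for all $j$, and $b_j-H_j-g(n_j)\to\infty$;
\item $2^{q_j}\leq V(H_j,2^{d_j})$ for all $j$.
\end{enumerate}
Let $Z=z_0z_1\cdots$ with $|z_j|=b_j$, let $w_0,w_1,\ldots$ be strings, and put
\[
u_j=\langle z_0,w_0,\ldots,z_{j-1},w_{j-1}\rangle.
\]
Call $j$ \emph{active} if $K(z_j,w_j\,|\,u_j)\leq q_j$, and let $a_j$ count the active $i<j$. If $w_j=\lambda$ for every inactive $j$, then there are $X$ and $\Phi$ such that $\Phi^X=Z$ and
\begin{enumerate}[(a)]
\item $\phi^X_{use}(n)\leq n+g(n)-a_j+O(1)$ for $n_j<n\leq n_{j+1}$;
\item $K(u_j\,|\,X\up n_j)\leq g(n_j)+O(1)$;
\item $K(X\up n_j\,|\,u_j)\leq j+g(n_j)+\sum_{i<j}(b_i-H_i)+O(1)$.
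\end{enumerate}
\end{lemma}

\begin{proof}
By (i), there is a $c\in\N$ such that the numbers $\ell_j=g(n_j)-d_j+c$ satisfy $\sum_j2^{-\ell_j}\leq1/2$. The Kraft--Chaitin theorem gives a computable sequence of pairwise incomparable strings $\kappa_j$, each beginning with $1$, with $|\kappa_j|=\ell_j$.

Given $u_j$, enumerate the pairs $(z,w)$ with $|z|=b_j$ and $K(z,w\,|\,u_j)\leq q_j$, and label each pair by $z\up H_j$. By (iii), Lemma \ref{pack} assigns them codewords of length $d_j+H_j$. For active $j$, let $x_j$ be the codeword of $(z_j,w_j)$.

The \emph{segment} of block $j$ is $z_j$ if $j$ is inactive, and $\kappa_jx_j$ if $j$ is active. In the latter case its length is $g(n_j)+c+H_j$. The \emph{literal stream} is the concatenation of the inactive segments. The \emph{control stream} is the concatenation of the active segments, followed by zeros if there are only finitely many.

We describe a decoder that reads the two streams and outputs $Z$ one bit at a time. At the start of block $j$, it knows $u_j$ and has a pointer in each stream just past the segments of the earlier blocks. It inspects the $\ell_j$ bits after the control pointer, without moving the pointer. What follows the pointer is either all zeros or begins with $\kappa_{j'}$, where $j'$ is the least active index $\geq j$. So the inspected bits equal $\kappa_j$ exactly when $j$ is active.

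If $j$ is inactive, the decoder copies $z_j$ from the literal stream. If $j$ is active, it finds the first $i$ bits of $z_j$ by inspecting the first $d_j+\min\{i,H_j\}$ bits of $x_j$ and running the assignment until some pair receives a codeword with this prefix. For $i<H_j$, the label of that pair begins with $z_j\up i$. For $i\geq H_j$, the pair is $(z_j,w_j)$ itself. In either case the decoder knows $u_{j+1}$ at the end of the block, and it then advances the appropriate pointer.

Let $X$ list the bits of the two streams in the order in which the decoder \emph{first} inspects them. The functional $\Phi$ simulates the decoder, answering each first inspection with the next oracle bit and each repeated inspection from memory. Then $\Phi^X=Z$.

Let $R_j$ be the total length of the segments of the blocks before $j$. By (ii), all but finitely many active segments are shorter than their blocks, so
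\[
\sum_{i<j}H_i\leq R_j\leq n_j-a_j+O(1).
\]
During block $j$, the tests for $\kappa_0,\ldots,\kappa_j$ have reached at most $g(n_j)+c$ bits beyond the control pointer, because $g$ is nondecreasing. Moreover, $\ell_j+d_j=g(n_j)+c$. Hence, when $i$ bits of block $j$ have been output, at most $R_j+g(n_j)+c+i$ bits have been inspected. This proves (a). It also shows that $u_j$ is recovered from the first $n_j+g(n_j)+O(1)$ bits of $X$, which proves (b).

For (c), suppose that $u_j$ is given. With $j$ bits specifying which earlier blocks are active, we can compute all of their segments. With the next $g(n_j)+c$ bits of the control stream, we can run the decoder through block $j-1$. This determines at least $R_j\geq\sum_{i<j}H_i$ initial bits of $X$. A further $\sum_{i<j}(b_i-H_i)$ bits determine $X\up n_j$.
\end{proof}

\begin{lemma}[Filling Lemma]\label{fill}
Let $g$ be a redundancy bound and $Z$ a sequence such that $\sum_n2^{-g(n)}<\infty$ or $Dim(Z)<1$. For every sequence $Y$ and every $\theta\in[0,1]$, there is an $X$ such that $Z\leq_gX$,
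\[
K(X\up n)=K(Z\up n)+\theta(n-K(Z\up n))+O(\sqrt n\log n),
\]
and
\[
I(X\up n:Y\up n)=J^\theta_n(Z:Y)+O(\sqrt n\log n).
\]
\end{lemma}

\begin{proof}
Let $g'(n)=\min\{g(n),\lfloor2\log(n+2)\rfloor\}$ if $\sum_n2^{-g(n)}<\infty$, and let $g'(n)=\lfloor2\log(n+2)\rfloor$ otherwise. In both cases $\sum_n2^{-g'(n)}<\infty$. We apply the Block Coding Lemma to $g'$, with
\[
n_j=j^2,\qquad d_j=\lceil\log b_j\rceil,\qquad H_j=q_j=\max\{0,\ b_j-\lceil5\log(j+2)\rceil\}.
\]
For $j\geq1$ we have $2^{d_j}\leq2b_j\leq6b_{j-1}$, so
\[
2^{d_j-g'(n_j)}\leq6\sum_{n_{j-1}\leq n<n_j}2^{-g'(n)}.
\]
This gives (i). Condition (ii) holds because $g'(j^2)\leq4\log(j+2)$, and (iii) holds because $2^{d_j}\geq H_j$.

We choose the strings $w_j$ recursively. The choice need not be effective. Put
\[
k_j=\min\{K(z_j\,|\,Z\up j^2),\ b_j\}\quad\text{and}\quad r_j=(1-\theta)k_j+\theta b_j.
\]
Then $k_j=K(z_j\,|\,Z\up j^2)+O(1)$ and $k_j\leq r_j\leq b_j$. Only finitely many $t$ satisfy
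\begin{equation}\label{choice}
K(z_j,Y\up t\,|\,u_j)\leq\min\{r_j,q_j\}.
\end{equation}
Let $t_j$ be the largest one, or $0$ if there is none, and let $w_j=Y\up t_j$. If $w_j\neq\lambda$, then $j$ is active. So the Block Coding Lemma provides $X$ and $\Phi$.

We first check that $Z\leq_gX$. If $\sum_n2^{-g(n)}<\infty$, this follows from (a), since $g'\leq g$. Otherwise $Dim(Z)<1$. Every inactive $i$ satisfies
\[
K(z_i\,|\,Z\up i^2)\geq K(z_i,\lambda\,|\,u_i)-O(1)\geq q_i-O(1),
\]
so (\ref{blocks}) gives $K(Z\up j^2)\geq j^2-2ja_j-O(j\log j)$. Hence $a_j=\Omega(j)$. Since $g'(n)=O(\log j)$ for $n\leq n_{j+1}$, part (a) shows that $Z\leq_0X$.

Next, we claim that
\begin{equation}\label{rate}
K(z_j,w_j\,|\,u_j)=r_j+O(\log j).
\end{equation}
The right side of (\ref{choice}) is $r_j-O(\log j)$. If (\ref{choice}) has a solution, the claim follows from the maximality of $t_j$, because one more bit of $Y$ adds $O(1)$ to the complexity. If it has none, then
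\[
\min\{r_j,q_j\}<K(z_j,\lambda\,|\,u_j)\leq k_j+O(1)\leq r_j+O(1).
\]
This proves the claim.

Let $n=j^2$, $y=Y\up n$, and $z=Z\up n$, and write $\approx$ for equality up to $O(j\log j)$. By (\ref{rate}), $K(u_j)=O(j^2)$. Thus (\ref{chain}), (\ref{rate}), and (\ref{blocks}) give
\begin{equation}\label{total}
K(u_j)\approx\sum_{i<j}r_i\approx K(z)+\theta(n-K(z)).
\end{equation}
Since $u_j$ determines $z$, the quantity $K(u_j,y)$ is at least $\max\{K(u_j),K(z,y)\}-O(1)$. If $t_i>n$ for some $i<j$, then $u_j$ also determines $y$, so $K(u_j,y)\approx K(u_j)$. Otherwise $u_j$ is determined by $z$, $y$, and the numbers $t_0,\ldots,t_{j-1}\leq n$, so $K(u_j,y)\approx K(z,y)$. In both cases,
\[
K(u_j,y)\approx\max\{K(u_j),K(z,y)\}.
\]
By (\ref{chain}) and (\ref{total}),
\begin{equation}\label{info}
I(u_j:y)\approx\min\{K(y),\ K(u_j)+K(y)-K(z,y)\}\approx J^\theta_n(Z:Y).
\end{equation}

By (b) and (c), each of $u_j$ and $X\up n$ has complexity $O(j\log j)$ given the other. We may therefore replace $u_j$ by $X\up n$ in (\ref{total}) and (\ref{info}). This proves the lemma for square $n$. Passing from an arbitrary $n$ to the nearest square changes each quantity by $O(\sqrt n)$.
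\end{proof}

\begin{theorem}\label{main}
Let $g(n)=o(n)$ be a redundancy bound and $Z$ a sequence such that $\sum_n2^{-g(n)}<\infty$ or $Dim(Z)<1$. For every sequence $Y$,
\[
\{mdim(X:Y)\mid Z\leq_gX\}=[\,mdim(Z:Y),\ cap(Z:Y)\,]
\]
and
\[
\{Mdim(X:Y)\mid Z\leq_gX\}=[\,Mdim(Z:Y),\ Cap(Z:Y)\,].
\]
\end{theorem}

\begin{proof}
Lemma \ref{outer} shows that the sets lie in the intervals. By the Filling Lemma, they contain $\liminf_nJ^\theta_n(Z:Y)/n$ and $\limsup_nJ^\theta_n(Z:Y)/n$, respectively, for every $\theta\in[0,1]$. These limits are $1$-Lipschitz functions of $\theta$, and they equal the endpoints of the intervals at $\theta=0$ and $\theta=1$.
\end{proof}

For $\alpha>1$, let $Z^\alpha$ be the sequence that has bit $i$ of $Z$ in position $\lceil\alpha i\rceil$, for each $i\in\N$, and zeros elsewhere.

\begin{corollary}
Let $\alpha>1$ be computable, and let $Z$ and $Y$ be any sequences. As $X$ ranges over the oracles that compute $Z$ with use at most $\lceil\alpha(n+c)\rceil$ for some $c$, the range of $mdim(X:Y)$ is $[\,mdim(Z^\alpha:Y),\ cap(Z^\alpha:Y)\,]$, and the range of $Mdim(X:Y)$ is $[\,Mdim(Z^\alpha:Y),\ Cap(Z^\alpha:Y)\,]$.
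\end{corollary}

\begin{proof}
We can compute $Z\up n$ from $Z^\alpha\up\lceil\alpha n\rceil$, and $Z^\alpha\up n$ from $Z\up(\lfloor n/\alpha\rfloor+1)$. So the oracles in question are exactly those with $Z^\alpha\leq_0X$. Since $Dim(Z^\alpha)\leq1/\alpha<1$, Theorem \ref{main} applies.
\end{proof}

When $Y=Z$ is Martin-L\"of random, both left endpoints equal $1/\alpha$. Thus the factor $\alpha$ in Case's inequalities is attained.

\section{Turing Functionals with Small Redundancy and Reverse Data Processing Inequalities}
We turn to divergent series and construct sequences whose spare bits no oracle can exploit. Following Barmpalias, Lewis-Pye, and Teutsch \cite{BLT16}, we regard a functional as a betting strategy with a minimum wager.

\begin{definition}
A \emph{supermartingale} is a function $M:\{0,1\}^*\to[0,\infty)$ such that $M(\sigma0)+M(\sigma1)\leq2M(\sigma)$ for all $\sigma$. It is \emph{$g$-granular} if each $M(\sigma)$ is an integer multiple of $2^{-g(|\sigma|)}$.
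\end{definition}

Fix a redundancy bound $g$ and an effective list of all pairs $(\Phi,c)$. For the $e$th pair, put $m(n)=n+g(n)+c$ and define
\[
P_e(\sigma)=\big\{x\in\{0,1\}^{m(|\sigma|)}\ \big|\ \Phi^{x\up m(i)}(i)=\sigma\up i\text{ for all }i\leq|\sigma|\big\}
\]
and
\[
M_e(\sigma)=2^{-g(|\sigma|)}\,|P_e(\sigma)|.
\]
The sets $P_e(\sigma)$ are uniformly computably enumerable. If the $e$th pair witnesses $Z\leq_gX$, then $X\up m(n)\in P_e(Z\up n)$ for all $n$.

\begin{lemma}\label{count}
Each $M_e$ is a $g$-granular supermartingale. For all $e,B\in\N$, there is a constant $C$ such that, whenever $M_e(\sigma)\leq B$ and $x\in P_e(\sigma)$,
\[
K\big(x\up|\sigma|\ \big|\ \sigma\big)\leq g(|\sigma|)+C.
\]
\end{lemma}

\begin{proof}
Let $n=|\sigma|$. The sets $P_e(\sigma0)$ and $P_e(\sigma1)$ are disjoint and consist of extensions of members of $P_e(\sigma)$. Hence
\[
|P_e(\sigma0)|+|P_e(\sigma1)|\leq2^{1+g(n+1)-g(n)}\,|P_e(\sigma)|,
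\]
which is the supermartingale inequality. If $M_e(\sigma)\leq B$, then the index of $x$ in the enumeration of $P_e(\sigma)$ can be written with exactly $g(n)+B$ bits, and this length is computable from $\sigma$.
\end{proof}

It is a standard observation that a gambler with a minimum wager can afford only a limited number of losses \cite{BST12}. In \cite{BLT16}, a path along which a granular strategy stays bounded is made nonrandom. The next lemma makes such a path sparse.

\begin{lemma}[Sparse Path Lemma]\label{sparse}
Let $g$ be a redundancy bound, and let $p(1),p(2),\ldots\in[0,1]$ satisfy $\sum_{n\geq1}p(n)2^{-g(n)}=\infty$. For every $g$-granular supermartingale $M$ and every string $\sigma$, there is a sequence $S$ extending $\sigma$ such that
\begin{enumerate}[(a)]
\item $M(S\up n)\leq M(\sigma)$ for all $n\geq|\sigma|$;
\item for every $\varepsilon\in(0,1]$, there are infinitely many $n$ such that $g(n)\leq2\log n$ and $S\up n$ contains at most $\varepsilon\sum_{i=1}^np(i)$ ones.
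\end{enumerate}
\end{lemma}

\begin{proof}
Starting from $\sigma$, extend the current string $\tau$ by $0$ if $M(\tau0)\leq M(\tau)$, and by $1$ otherwise. Both $M(\tau)$ and $M(\tau0)$ are multiples of $2^{-g(|\tau|+1)}$. So in the second case
\[
M(\tau1)\leq2M(\tau)-M(\tau0)\leq M(\tau)-2^{-g(|\tau|+1)}.
\]
This proves (a).

Let $D$ be the set of $n\geq1$ such that $S\up n$ ends in $1$ or $g(n)>2\log n$. Since $M$ is nonnegative and $\sum_nn^{-2}<\infty$, we have $\sum_{n\in D}2^{-g(n)}<\infty$. Put
\[
F(n)=\varepsilon\sum_{i=1}^np(i)-|D\cap[1,n]|.
\]
Summation by parts gives
\[
\sum_{n=1}^N\big(F(n)-F(n-1)\big)2^{-g(n)}=F(N)2^{-g(N)}+\sum_{n=1}^{N-1}F(n)\big(2^{-g(n)}-2^{-g(n+1)}\big).
\]
The left side tends to infinity. The right side is at most $2^{-g(1)}\max_{n\leq N}F(n)$, because $g$ is nondecreasing. So $F$ is unbounded above, and $F(n)>\max\{0,F(n-1)\}$ for infinitely many $n$. Each such $n$ lies outside $D$, since $\varepsilon p(n)\leq1$. It therefore satisfies both conditions in (b).
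\end{proof}

\begin{theorem}\label{collapse}
Let $g$ be a redundancy bound with $\sum_n2^{-g(n)}=\infty$, and let $s\in[0,1]$. There is a sequence $Z$ with $dim(Z)=s$ such that, for every $X$ with $Z\leq_gX$,
\[
K(X\up n\,|\,Z\up n)\leq g(n)+O(1)
\]
and, for every $Y$,
\[
|I(X\up n:Y\up n)-I(Z\up n:Y\up n)|\leq g(n)+O(1).
\]
\end{theorem}

\begin{proof}
It suffices to find a $Z$ of dimension $s$ along which every $M_e$ is bounded. Lemma \ref{count} then gives the first inequality. Since also $K(Z\up n\,|\,X\up n)\leq g(n)+O(1)$, the second follows from (\ref{tri}).

For $s=1$, any Martin-L\"of random $Z$ works, because each $M_e$ is lower semicomputable. Assume that $s<1$, and define
\[
W(\sigma)=2^{|\sigma|}\sum_{\tau\sqsupseteq\sigma}2^{-K(\tau)}.
\]
This is a positive, lower semicomputable supermartingale with $W(\lambda)\leq1$. Clearly $\log W(\sigma)\geq|\sigma|-K(\sigma)$. The coding theorem, applied to the summable function $2^{-|\sigma|}W(\sigma)/(|\sigma|+1)^2$, gives the opposite inequality up to $O(\log|\sigma|)$. Hence $dim(Z)=s$ if and only if
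\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac{\log W(Z\up n)}n=1-s.
\end{equation}

Let $\beta_k=(1-s)\frac{k+1}{k+2}$. We build strings $\lambda=\sigma_0\sqsubseteq\sigma_1\sqsubseteq\cdots$ and supermartingales $N_k=\sum_{e\leq k}\delta_eM_e$ with positive rational coefficients, where $N_{-1}=0$. At the start of stage $k$, we maintain
\[
|\sigma_k|\geq k^2,\qquad\log W(\sigma_k)\leq(1-s)|\sigma_k|+1,\qquad N_{k-1}(\sigma_k)\leq4-2^{2-k}.
\]
These conditions hold for $k=0$. At stage $k$, choose $\delta_k$ with $\delta_kM_k(\sigma_k)\leq2^{-k}$, and extend $\sigma_k$ in two steps.

First, consider the supermartingale $N_k+2^{-k}W/W(\sigma_k)$. Its value at $\sigma_k$ is at most $4-2^{1-k}$. Extend $\sigma_k$ by bits that do not increase it. Every string $\tau$ reached in this way has $N_k(\tau)\leq4-2^{1-k}$ and $W(\tau)\leq2^{k+2}W(\sigma_k)$. Since $k\leq\sqrt{|\tau|}$, it satisfies
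\begin{equation}\label{ceiling}
\log W(\tau)\leq(1-s)|\tau|+\sqrt{|\tau|}+3.
\end{equation}
Because $W$ stays bounded and $\beta_k>0$, we reach a string $\rho$ with $|\rho|\geq(k+1)^2$ and $\log W(\rho)<\beta_k|\rho|$.

Second, some positive integer multiple of $N_k$ is $g$-granular. Apply the Sparse Path Lemma to this multiple at $\rho$, with $p(n)=1$. The resulting sequence $S$ has prefixes in which the fraction of ones tends to $0$. So $dim(S)=0$, that is, $\limsup_n\log W(S\up n)/n=1$. Let $\sigma_{k+1}$ be the shortest prefix of $S$ that extends $\rho$ and satisfies
\begin{equation}\label{dip}
\log W(\sigma_{k+1})\geq\beta_k|\sigma_{k+1}|.
\end{equation}
One bit can at most double $W$. Thus every $\tau$ with $\rho\sqsubseteq\tau\sqsubseteq\sigma_{k+1}$ has $\log W(\tau)\leq\beta_k|\tau|+1$, and in particular satisfies (\ref{ceiling}). It also has $N_k(\tau)\leq N_k(\rho)\leq4-2^{1-k}$. So the three conditions hold for $k+1$.

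Let $Z$ be the limit of the $\sigma_k$. Then (\ref{ceiling}) and (\ref{dip}) give (\ref{goal}). For each $e$, we have $M_e(Z\up n)\leq4/\delta_e$ for all $n\geq|\sigma_e|$.
\end{proof}

When $g$ is unbounded, most of the oracles in Theorem \ref{collapse} lie outside the scope of the reverse inequalities in \cite{Case}. Inserting an arbitrary bit into $Z$ whenever $g$ increases produces uncountably many $X$ with $Z\leq_gX$. On the other hand, a functional that is uniquely yielding for $X$ and sends $X$ to $Z$ sends no other oracle to $Z$. So Case's yield hypothesis holds for only countably many $X$.

\begin{definition}
A sequence $Z$ is \emph{$g$-lossless} if $mdim(X:Y)=mdim(Z:Y)$ and $Mdim(X:Y)=Mdim(Z:Y)$ for all $Y$ and all $X$ with $Z\leq_gX$.
\end{definition}

\begin{theorem}\label{threshold}
Let $g(n)=o(n)$ be a redundancy bound. The following are equivalent.
\begin{enumerate}[(1)]
\item $\sum_n2^{-g(n)}<\infty$.
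\item Formula (\ref{range}) holds for all $Z$ and $Y$.
\item The $g$-lossless sequences are exactly the sequences $Z$ with $dim(Z)=1$.
\end{enumerate}
If these conditions fail, then the pairs $(dim(Z),Dim(Z))$ with $Z$ $g$-lossless are exactly the pairs $(s,1)$ with $s\in[0,1]$.
\end{theorem}

\begin{proof}
If $dim(Z)=1$, then $J^1_n(Z:Y)=J^0_n(Z:Y)+o(n)$, so $Z$ is $g$-lossless by Lemma \ref{outer}.

Now let $Z$ be arbitrary. The Filling Lemma, with $\theta=1$ and redundancy bound $\lfloor2\log(n+2)\rfloor$, gives an oracle $Y^*$ for $Z$ with $dim(Y^*)=1$. Lemma \ref{outer}, applied with this bound and $X=Y=Y^*$, shows that $cap(Z:Y^*)=1$. On the other hand, $mdim(Z:Y^*)\leq dim(Z)$. Consequently, if $dim(Z)<1$ and (\ref{range}) holds for $Z$ and $Y^*$, then $Z$ is not $g$-lossless.

These observations show that (2) implies (3). Theorem \ref{main} shows that (1) implies (2). If (1) fails, then Theorem \ref{collapse} gives $g$-lossless sequences of every dimension, so (3) fails. Finally, if $Dim(Z)<1$, then (\ref{range}) holds for $Z$ and $Y^*$ by Theorem \ref{main}, so $Z$ is not $g$-lossless.
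\end{proof}

For the example in the introduction, take $Z$ from Theorem \ref{collapse} with $s=0$ and $g(n)=\lceil\log(n+1)\rceil$, and take $Y=Y^*$.

\section{Redundancy and Information at Polynomial Scales}
Hamming balls bound both the capacity of the code in Lemma \ref{pack} and the complexity of the paths in the Sparse Path Lemma. As a result, the two methods continue to match below the threshold of Theorem \ref{threshold}. For $n\geq1$, let
\[
p_\gamma(n)=\frac{n^{\gamma-1}}{\log(n+1)}\quad(0<\gamma<1)\qquad\text{and}\qquad p_1(n)=1.
\]
A sequence is \emph{weakly 2-generic} if it has a prefix in every dense $\Sigma^0_2$ set of strings. These sequences form a comeager class.

\begin{theorem}\label{scale}
Let $g$ be a redundancy bound, and let $\gamma\in(0,1]$ be rational.
\begin{enumerate}[(1)]
\item If $\sum_np_\gamma(n)2^{-g(n)}<\infty$, then every $Z$ has an oracle $X$ with $Z\leq_gX$ and
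\[
\liminf_{n\to\infty}K(X\up n)/n^\gamma>0.
\]
\item If $\sum_np_\gamma(n)2^{-g(n)}=\infty$, $Z$ is weakly 2-generic, and $Z\leq_gX$, then
\[
\liminf_{n\to\infty}K(X\up n)/n^\gamma=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $\gamma=1$, part (1) is known \cite{BL18} and also follows from the Filling Lemma. Let $\gamma<1$. Replacing $g$ by $\min\{g(n),\lfloor2\log(n+2)\rfloor\}$ preserves convergence, so we may assume that $g(n)=O(\log n)$. We apply the Block Coding Lemma with $n_j=2^j-1$, $H_j=\lfloor2^{j-1}\rfloor$, and
\[
d_j=\max\{0,\ \lfloor\gamma j\rfloor-\lceil\log(j+1)\rceil\},\qquad q_j=\lfloor\log V(H_j,2^{d_j})\rfloor.
\]
Conditions (ii) and (iii) are immediate. Since $2^{d_j}=\Theta(2^{\gamma j}/j)$ and $g$ is nondecreasing,
\[
2^{d_j-g(n_j)}=O\Big(\sum_{n_{j-1}<n\leq n_j}p_\gamma(n)2^{-g(n)}\Big),
\]
which gives (i). The bound $\binom Hr\geq(H/r)^r$ shows that, for large $j$,
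\[
q_j\geq2^{d_j}(j-1-d_j)=\Omega(2^{\gamma j}).
\]

Let $w_j=0^t$ for the largest $t$ with $K(z_j,0^t\,|\,u_j)\leq q_j$, and let $w_j=\lambda$ if there is no such $t$. Then $w_j=\lambda$ for inactive $j$, and in all cases
\[
K(u_{j+1})\geq K(z_j,w_j\,|\,u_j)-O(1)\geq q_j-O(1).
\]
The resulting oracle $X$ satisfies $Z\leq_gX$ by (a). For $n_{j+1}\leq n<n_{j+2}$, part (b) gives
\[
K(X\up n)\geq K(X\up n_{j+1})-O(1)\geq q_j-O(j)=\Omega(n^\gamma).
\]

For part (2), let $e\in\N$ and $k\geq1$. Let $G_{e,k}$ be the set of strings $\tau$ with $|\tau|\geq k$ such that $K(x\up|\tau|)\leq|\tau|^\gamma/k$ for all $x\in P_e(\tau)$. This set is computable from the halting problem. It suffices to show that it is dense, since then $Z$ has a prefix in every $G_{e,k}$.

Given $\sigma$, apply the Sparse Path Lemma to $M_e$ and $p_\gamma$ to obtain $S$. Fix $\varepsilon\in(0,1/2]$, and let $n\geq|\sigma|$ be one of the lengths in part (b) of that lemma. Then $g(n)\leq2\log n$ and $M_e(S\up n)\leq M_e(\sigma)$. By Lemma \ref{count}, every $x\in P_e(S\up n)$ satisfies
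\[
K(x\up n)\leq K(S\up n)+O(\log n)\leq\log V\Big(n,\ \varepsilon\sum_{i=1}^np_\gamma(i)\Big)+O(\log n).
\]
If $\gamma<1$, then $\sum_{i=1}^np_\gamma(i)=O(n^\gamma/\log n)$ and $V(n,r)\leq(n+1)^r$. So the first term on the right is at most $C_\gamma\varepsilon n^\gamma$, where $C_\gamma$ depends only on $\gamma$. If $\gamma=1$, that term is at most $n$ times the binary entropy of $\varepsilon$. In both cases, choosing $\varepsilon$ small and then $n$ large gives $S\up n\in G_{e,k}$.
\end{proof}

For $\gamma<1$, redundancy $\gamma\log n+2\log\log\log n$ thus suffices to give every sequence an oracle of complexity $\Omega(n^\gamma)$, while redundancy $\gamma\log n+\log\log\log n$ does not. Theorem \ref{scale} also yields a reverse data processing inequality at each of these scales.

\begin{corollary}
Let $g$ be a redundancy bound, let $\gamma\in(0,1]$ be rational, and let $Z$ be weakly 2-generic. The inequality
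\[
\liminf_{n\to\infty}\frac{I(X\up n:Y\up n)}{n^\gamma}\leq\liminf_{n\to\infty}\frac{I(Z\up n:Y\up n)}{n^\gamma}
\]
holds for all $Y$ and all $X$ with $Z\leq_gX$ if and only if $\sum_np_\gamma(n)2^{-g(n)}=\infty$.
\end{corollary}

\begin{proof}
By genericity, $K(Z\up n)\leq3\log n$ for infinitely many $n$, so the right side is always $0$. The left side is at most $\liminf_nK(X\up n)/n^\gamma$, with equality when $Y=X$. Now apply Theorem \ref{scale}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BL18} G.~Barmpalias and A.~Lewis-Pye. Optimal redundancy in computations from random oracles. \emph{Journal of Computer and System Sciences}, 92, 2018. arXiv:1606.07910.

\bibitem{BL19} G.~Barmpalias and A.~Lewis-Pye. Compression of data streams down to their information content. \emph{IEEE Transactions on Information Theory}, 65, 2019. arXiv:1710.02092.

\bibitem{BLT16} G.~Barmpalias, A.~Lewis-Pye, and J.~Teutsch. Lower bounds on the redundancy in computations from random oracles via betting strategies with restricted wagers. \emph{Information and Computation}, 251, 2016. arXiv:1602.07113.

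\bibitem{BS23} G.~Barmpalias and A.~Shen. The Ku\v{c}era--G\'acs theorem revisited by Levin. arXiv:2111.00516.

\bibitem{BST12} L.~Bienvenu, F.~Stephan, and J.~Teutsch. How powerful are integer-valued martingales? \emph{Theory of Computing Systems}, 51, 2012.

\bibitem{Case} A.~Case. Bounded Turing reductions and data processing inequalities for sequences. arXiv:1608.04764, 2016.

\bibitem{CL15} A.~Case and J.~H. Lutz. Mutual dimension. \emph{ACM Transactions on Computation Theory}, 7, 2015. arXiv:1410.4135.

\bibitem{CL18} A.~Case and J.~H. Lutz. Mutual dimension and random sequences. \emph{Theoretical Computer Science}, 731, 2018.

\bibitem{Doty08} D.~Doty. Dimension extractors and optimal decompression. \emph{Theory of Computing Systems}, 43, 2008.

\bibitem{DH10} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

\bibitem{Gacs86} P.~G\'acs. Every sequence is reducible to a random one. \emph{Information and Control}, 70, 1986.

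\bibitem{LB07} A.~E.~M. Lewis and G.~Barmpalias. Randomness and the linear degrees of computability. \emph{Annals of Pure and Applied Logic}, 145:252--257, 2007.

\bibitem{LV08} M.~Li and P.~Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, third edition, 2008.
\end{thebibliography}

\end{document}
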